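\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{restated}{Theorem 1}

\title{Why Auxiliary Tasks Prevent JEPA Collapse:\\ A Proof by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Joint-Embedding Predictive Architecture (JEPA) can minimize its prediction
loss by giving every observation the same encoding. The \emph{No Unhealthy
Representation Collapse} theorem of Yu et al.\ shows that an auxiliary head
limits such collapse: in a deterministic MDP, a model that fits both the latent
dynamics and the auxiliary function exactly keeps non-bisimilar observations
apart. We prove the full theorem in five sentences, by substituting the two
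training equations into the operator that defines non-bisimilarity. The proof
needs no lemma, no action sequence, no fixed-point theorem and no finiteness
assumption. It also gives the finite-data version. The mechanism is classical;
our contribution is to remove the intermediate steps through which earlier
proofs apply it.
\end{abstract}

\section{Introduction}

JEPA models learn an encoder by predicting future encodings from present ones.
A constant encoder makes this prediction trivial, so something else must decide
which observations stay distinct. \citet{yu} assign that role to an auxiliary
regression head, in a model they call P-JEPA. They prove that an exactly trained
P-JEPA never merges two observations that the auxiliary function can tell apart,
either now or after a common sequence of actions.

The earlier proofs that we know each pass through an intermediate object: a
sequence of actions that distinguishes the pair \citep{yu,lsharp}, the first
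stage at which the pair is distinguished \citep[Appx.~B.1]{yu}, or a
bisimulation built from the encoder \citep{rutten,freed}. None of these is
needed. The training equations say that the auxiliary value and the next
encoding are functions of the current encoding. \emph{If either differs between
two observations, so does the current encoding.} This matches one application of
the operator that defines non-bisimilarity, and the theorem follows
(Thm.~\ref{thm:main}).

We compare the resulting proof with four earlier routes
(Sec.~\ref{sec:compare}). The saving over the original proof is substantial. The
saving over the two shortest routes is modest: we drop steps from them, and we
claim no new principle.

\section{Direct Analysis of JEPA with an Auxiliary Head}

We fix notation in Sec.~\ref{sec:setup}, state the theorem in
Sec.~\ref{sec:theory}, and list what the proof dispenses with in
Sec.~\ref{sec:compare}.

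\subsection{Setup}\label{sec:setup}

Let $\mathcal M$ be a deterministic Markov decision process (MDP) with
observations $\mathcal O$, actions $\mathcal A$ and dynamics
$f:\mathcal O\times\mathcal A\to\mathcal O$. Let $p:\mathcal O\to\mathcal Y$ be
an auxiliary function, such as the reward. A P-JEPA model consists of an encoder
$E:\mathcal O\to\mathcal Z$, a latent transition map
$T:\mathcal Z\times\mathcal A\to\mathcal Z$ and a head
$P:\mathcal Z\to\mathcal Y$. These are $E_\phi,T_\psi,P_\theta$ in \citep{yu}.
All the sets and maps are arbitrary. The model is \emph{well-trained} if
\begin{equation}\label{eq:fit}
p(x)=P(E(x))\quad\text{and}\quad E(f(x,a))=T(E(x),a)
\qquad\text{for all }x\in\mathcal O,\ a\in\mathcal A.
\end{equation}

\subsection{Theory}\label{sec:theory}

We keep the definition of \citet{yu}, which generates the non-equivalent pairs
in stages, in the style of apartness \citep{gj}. No work is therefore moved into
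a change of definition.

\begin{definition}[Largest bisimulation]\label{def:bisim}
For $R\subseteq\mathcal O^2$, put
\[
\mathcal F(R)=\bigl\{(x,y)\in\mathcal O^2:\ p(x)\ne p(y),\ \text{or }
(f(x,a),f(y,a))\in R\text{ for some }a\in\mathcal A\bigr\}.
\]
Let $R^{(0)}=\varnothing$, $R^{(t+1)}=\mathcal F(R^{(t)})$ and
$R^\star=\bigcup_{t\ge0}R^{(t)}$. The \emph{largest bisimulation} is
$B^\star=\mathcal O^2\setminus R^\star$.
\end{definition}

For finite $\mathcal O$, as in \citep{yu}, the union is the value at which the
increasing sequence $R^{(t)}$ stops.

\begin{theorem}[No Unhealthy Representation Collapse \citep{yu}]\label{thm:main}
In a well-trained model, $(x,y)\notin B^\star$ implies $E(x)\ne E(y)$.
\end{theorem}

Appx.~\ref{app:proof} contains the proof, and Appx.~\ref{app:data} treats
training on a dataset.

\subsection{How the Proof Compares with Earlier Ones}\label{sec:compare}

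Our proof is one induction. Its base case is vacuous and its step is one
substitution. Starting from Def.~\ref{def:bisim}, the earlier routes run as
follows.

The \emph{original proof} \citep[Appx.~B]{yu} splits on whether $p(x)=p(y)$. In
the harder case it extracts from $R^\star$ a shortest distinguishing action
sequence, which takes an implicit induction. It then builds two trajectories and
runs a second, backward induction along them. We need neither the sequence, the
trajectories, nor a second induction.

The \emph{word argument} of automata theory, as in
\citep[Lemmas~2.4 and~2.7]{lsharp}, extends $f$ and $T$ to action sequences and
shows by induction that $E$ commutes with these extensions. Another induction is
then needed to express $R^\star$ through sequences. We use only one-step
transitions.

The \emph{finite-data proof} \citep[Appx.~B.1]{yu} also works for the set of all
transitions, and ours is best seen as a pruning of it. It inducts on $t$, with a
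separate argument by contradiction for $R^{(1)}$. It then takes a pair in
$R^{(t+1)}\setminus R^{(t)}$, relies on $R^{(1)}\subseteq R^{(t)}$ to decide
which clause admitted the pair, and argues by contradiction again. We start from
$\varnothing$ and treat both clauses at once, so we never ask when or why a pair
entered.

The \emph{kernel argument} has three steps. The relation $E(x)=E(y)$ is a
bisimulation \citep{rutten}. The complement of a bisimulation is closed under
$\mathcal F$ \citep[Lemma~2.6]{gj}. Every set closed under $\mathcal F$ contains
$R^\star$, by monotonicity and induction. Our substitution is the contrapositive
of the first step, and applying it inside the induction removes the notion of a
bisimulation, the complementation lemma and monotonicity. If $B^\star$ were
instead defined as the union of all bisimulations, the first step alone would be
a proof as short as ours. The other two would then be needed to recover the
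theorem for Def.~\ref{def:bisim}.

\section{Conclusion}

\paragraph{What the proof uses.} It uses the auxiliary equation, the transition
equation and the empty starting set, once each. The theorem fails if any one of
them is dropped (Appx.~\ref{app:needed}).

\paragraph{Conclusion.} The guarantee of \citet{yu} comes down to the fact that a
function with different outputs had different inputs. The head $P$ accounts for
one clause of non-bisimilarity and the transition map $T$ for the other, whether
the model fits the whole environment or only a dataset.

\appendix
\section*{Appendix}

\section{Related Work}

In the language of automata, Eq.~\eqref{eq:fit} makes $E$ a homomorphism of
Moore machines. That such a map identifies only bisimilar states is classical;
\citet{rutten} treats it for general coalgebras. \citet{gj} develop the
complementary, inductive notion of apartness. The passage from distinct outputs
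to distinct inputs is known in that setting as strong extensionality. Proving a
property of a least fixed point by checking that the operator preserves it is
fixed-point induction, associated with Scott and Park \citep{park}. Our proof is
an instance of these ideas, though it invokes no result from these works.

Automata learning has versions for incomplete data. \citet{lsharp} show that a
functional simulation of partial Mealy machines cannot merge states that are
apart, and \citet{rw} give a coalgebraic generalization. \citet{laumen} prove an
analogue for nondeterministic automata by induction on a distinguishing word.
Thm.~\ref{thm:data} below is the corresponding statement for P-JEPA.

In reinforcement learning, \citet{givan} use bisimulation to minimize MDPs.
DeepMDP \citep{deepmdp} bounds the bisimulation metric by the latent distance and
the two losses. At zero loss this gives non-collapse, under Lipschitz assumptions
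that are not needed here. \citet[Lemma~3.1]{freed} carry out the first step of
the kernel argument for stochastic encoders of histories.

\section{Proof}\label{app:proof}

Say that $E$ \emph{separates} a set of pairs $R$ if $E(x)\ne E(y)$ for all
$(x,y)\in R$. The pairs outside $B^\star$ are by definition those of $R^\star$,
so the theorem reads as follows.

\begin{restated}
The encoder of a well-trained model separates $R^\star$.
\end{restated}

\begin{proof}
Suppose that $E$ separates $R$, and let $(x,y)\in\mathcal F(R)$. Then
\[
p(x)\ne p(y)\qquad\text{or}\qquad E(f(x,a))\ne E(f(y,a))\ \text{ for some }a.
\]
By Eq.~\eqref{eq:fit}, this says
\[
P(E(x))\ne P(E(y))\qquad\text{or}\qquad T(E(x),a)\ne T(E(y),a)\ \text{ for some }a.
\]
Either way $E(x)\ne E(y)$, so $E$ separates $\mathcal F(R)$. Since $E$ separates
$R^{(0)}=\varnothing$, by induction it separates every $R^{(t)}$, and hence
$R^\star$.
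\end{proof}

\subsection{Training on a dataset}\label{app:data}

The proof uses Eq.~\eqref{eq:fit} only at the observations and transitions that
$\mathcal F$ inspects. So let $X\subseteq\mathcal O$ be any set of labeled
observations, and let $S\subseteq\mathcal O\times\mathcal A\times\mathcal O$ be
any set of recorded transitions.

\begin{definition}[Pairs distinguished by the data]
For $R\subseteq X^2$, let $\mathcal G(R)$ consist of the pairs $(x,y)\in X^2$
such that $p(x)\ne p(y)$, or there are $(x,a,x'),(y,a,y')\in S$ with
$(x',y')\in R$. Put $R^\star_{X,S}=\bigcup_{t\ge0}\mathcal G^t(\varnothing)$.
\end{definition}

\begin{theorem}[Non-collapse on a dataset]\label{thm:data}
If $p(x)=P(E(x))$ for all $x\in X$, and $E(x')=T(E(x),a)$ for all
$(x,a,x')\in S$, then $E$ separates $R^\star_{X,S}$.
\end{theorem}

\begin{proof}
Suppose that $E$ separates $R\subseteq X^2$, and let $(x,y)\in\mathcal G(R)$.
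Then $p(x)\ne p(y)$, or $E(x')\ne E(y')$ for some $(x,a,x'),(y,a,y')\in S$. By
hypothesis, this gives $P(E(x))\ne P(E(y))$ or $T(E(x),a)\ne T(E(y),a)$. Either
way $E(x)\ne E(y)$, so $E$ separates $\mathcal G(R)$. Induction from
$\varnothing$ finishes the proof.
\end{proof}

Given a dataset $\mathcal D$ of tuples $(o,a,f(o,a),p(o))$, take $X$ to be its
set of source observations $o$, and $S$ its set of triples $(o,a,f(o,a))$. Then
$\mathcal G$ is the operator $\mathcal F_D$ of \citep[Appx.~B.1]{yu}, and
Thm.~\ref{thm:data} is the finite-data theorem stated there. In general, $S$ may
also record several successors for one observation and action. This occurs in
the counting experiment of \citep{yu}, where object positions are redrawn at each
step.

\section{Necessity of the Three Ingredients}\label{app:needed}

Reduce that experiment to its counter. Let $\mathcal O=\{0,\dots,8\}$ and
$\mathcal A=\{\mathrm{inc},\mathrm{dec}\}$, with
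\[
f(k,\mathrm{inc})=\min\{k+1,8\},\qquad f(k,\mathrm{dec})=\max\{k-1,0\},\qquad
p(k)=\mathbf 1\{k=4\}.
\]

\begin{proposition}[No ingredient can be dropped]
For this MDP, Thm.~\ref{thm:main} becomes false if either equation in
\eqref{eq:fit} is omitted, or if $R^\star$ is replaced by an arbitrary fixed
point of $\mathcal F$.
\end{proposition}

\begin{proof}
We have $(3,4)\in R^{(1)}$, and the action $\mathrm{inc}$ then gives
$(2,3)\in R^{(2)}$. A constant encoder with $T(z,a)=z$ satisfies the transition
equation but merges $3$ and $4$. The encoder $E=p$ with $P=\mathrm{id}$
satisfies the auxiliary equation but merges $2$ and $3$. Finally, $\mathcal O^2$
is a fixed point of $\mathcal F$ that contains $(0,0)$. The well-trained model
$E=\mathrm{id}$, $T=f$, $P=p$ therefore does not separate it.
\end{proof}

\end{document}
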